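# A Short Proof of the Regret Bound for Online Sniffer Channel Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Passive monitoring of a small cell cognitive radio network requires assigning sniffers to channels whose capture probabilities must be learned online. Chen, Lu, Zhou and Xu proposed the OSA algorithm for this task. They bounded its expected 1/2-regret by $O(NS^2w^{\max}T^{\frac{2\alpha+1}{3\alpha+1}}\log T)$ for $N$ base stations, $S$ sniffers, channel weights at most $w^{\max}$ and $T$ time slots. We give a short, self-contained proof, with $S$ in place of $S^2$. The setting is theirs, made explicit: the means are $\alpha$-Hölder in the context, feedback is bounded and unbiased, sniffers are conditionally independent, the oracle knows the means, and a channel is explored when its own counter is low. The proof treats an exploring sniffer as one whose estimates are all zero. One inequality then covers exploration and exploitation together, and it reduces the regret to the estimation error of a single sniffer.**

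## I. Introduction

Small cell cognitive radio networks share spectrum between licensed and unlicensed users, and passive monitoring is one way to detect its misuse. The monitoring devices, called *sniffers*, listen to one channel at a time and miss some of its packets. The channels change from slot to slot and the capture probabilities are unknown, so a good assignment has to be learned during operation. Chen, Lu, Zhou and Xu [1] designed the Online Sniffer-channel Assignment (OSA) algorithm for this problem. Their main result [1, Theorem 2] states that, under a Hölder condition of exponent $\alpha$, its expected 1/2-regret is

$$O\big(NS^2w^{\max}T^{\gamma}\log T\big),\qquad \gamma=\frac{2\alpha+1}{3\alpha+1}.$$

The proof in [1] is a sketch. It bounds the cost of exploration, omits the analysis of exploitation, and refers to [2] for a similar argument. A full analysis meets three obstacles. Firstly, one slot may mix random choices with optimized ones. Secondly, the number of assignments is exponential in $S$ and grows with the number of channels, which does not appear in the bound. Thirdly, each estimate averages a random number of samples with different means.

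In this paper, we remove the first two obstacles with one observation. If the estimates of every exploring sniffer are replaced by zero, then the whole assignment of OSA, random choices included, approximately maximizes the estimated utility. Exploration becomes an estimation error of size at most one, and each sniffer can be analyzed alone. A single exponential moment handles the third obstacle. The contributions are the following.

1) We prove the theorem of [1] without invoking any outside result, under the Hölder condition, bounded unbiased feedback and conditional independence between sniffers. Channels, weights and contexts may depend arbitrarily on the past.

2) The same proof gives the stronger bound $O(NSw^{\max}T^\gamma\log T)$ with explicit constants. For fixed $N,\alpha$ and large $T$, an example shows that OSA with uniformly random exploration attains this order.

3) We make three points of [1] precise. The benchmark is one half of the optimum, the oracle knows the means but not future randomness, and a channel is under-explored when its own counter is low. The printed text admits another reading of each point, and we show that the stated bound is false under each of those readings.

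Section II discusses earlier analyses, and Section III sets up the model. Section IV proves two deterministic facts about the utility. Section V states the algorithm and the theorem, Section VI gives the examples, and Section VII concludes. The theorem is proved in Appendix A.

## II. Related Work

OSA belongs to a family of algorithms that partition the context space and explore until a counter passes a control function. Its closest relatives are the contextual combinatorial bandits of [2] and [3], and the earlier caching algorithm of Müller et al. [4]. The usual analysis of this family separates exploration slots, exploitation slots with a clearly suboptimal choice, and exploitation slots with a nearly optimal choice. It introduces a threshold between the last two classes and bounds the probability of each suboptimal choice. Accordingly, the bound in Proposition 2 of the arXiv version of [2] has a term proportional to the number of feasible subsets. Our proof has no such classes, no suboptimality threshold and no union bound over assignments.

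Combining an approximation oracle with a smooth reward is a standard idea, found in Chen, Wang and Yuan [5] and in the robust approximations of Nie et al. [6]. The analysis in [6] follows the clean-event method [7] and charges the exploration and exploitation phases separately. The zeroing step, which we have not seen in earlier analyses of this family, makes that separation unnecessary and saves the factor $S$. Other work on changing arm sets [8] and on approximation regret [9] studies different algorithms and does not bound the regret of OSA.

The remaining ingredients are classical, and we prove them only for completeness. Lemma 1 is a special case of the greedy guarantee of Fisher, Nemhauser and Wolsey [10]. The exponential moment in Appendix A is the usual supermartingale device of Freedman [11]; see also [12]. The count of explorations is the one in [1], applied to each sniffer.

## III. System Model

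### A. Network and Sniffers

There are $N$ small cell base stations (SBSs), $S$ sniffers, and time slots $t=1,\dots,T$. Slot $t$ has a finite set of channels. Channel $k$ is operated by SBS $\mathring n(k)$ and has a known weight $w_k^t\in[0,w^{\max}]$. Sniffer $s$ can reach a set $\mathcal C_s^t$ of channels, and it sees a context $\phi_{s,k}^t\in[0,1]$ for each $k\in\mathcal C_s^t$. All these data may depend on the earlier slots.

An *assignment* $\boldsymbol a$ chooses $a_s\in\mathcal C_s^t\cup\{null\}$ for every sniffer. Several sniffers may share a channel.

### B. Imperfect Monitoring

Sniffer $s$ has a possibly random non-outage probability $p_{s,k}^t\in[0,1]$ on channel $k\in\mathcal C_s^t$. Its mean is given by unknown functions $\mu_{s,n}:[0,1]\to[0,1]$, and we write

$$\mu_{s,k}^t=\mu_{s,\mathring n(k)}(\phi_{s,k}^t).$$

Let $\boldsymbol a^t$ be the assignment used in slot $t$. At the end of the slot, each sniffer with $a_s^t\ne null$ observes the fraction $x_s^t\in[0,1]$ of packets that it captured. Let $\mathcal F_t$ be the history up to and including the choice of $\boldsymbol a^t$.

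**Assumption 1.** *Given $\mathcal F_t$, each $p_{s,k}^t$ has mean $\mu_{s,k}^t$, and each $x_s^t$ has mean $\mu_{s,a_s^t}^t$. For every channel $k$, the variables $p_{s,k}^t$ of different sniffers are independent given $\mathcal F_t$.*

The last condition formalizes the independence that [1] uses to derive the product formula below. It holds automatically when the context determines the non-outage probability, that is, when $\boldsymbol p^t=\boldsymbol\mu^t$.

### C. System Utility

For an array $\boldsymbol p=(p_{s,k})$ with entries in $[0,1]$, the utility of $\boldsymbol a$ in slot $t$ is

$$u^t(\boldsymbol a;\boldsymbol p)=\sum_k w_k^t\,\theta_k(\boldsymbol a;\boldsymbol p),\qquad \theta_k(\boldsymbol a;\boldsymbol p)=1-\prod_{s:\,a_s=k}(1-p_{s,k}).\tag{1}$$

An empty product equals 1.

## IV. Assignment with Known Probabilities

In this section we fix a slot and drop $t$. The greedy rule of [1] is as follows.

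**Algorithm 1 (Greedy).** Start with every sniffer at $null$. While some unassigned sniffer can reach a channel, add the pair of an unassigned sniffer and a reachable channel that raises $u(\cdot\,;\boldsymbol p)$ the most.

**Lemma 1.** *The greedy output $\boldsymbol a$ satisfies $u(\boldsymbol a;\boldsymbol p)\ge\frac12u(\boldsymbol b;\boldsymbol p)$ for every assignment $\boldsymbol b$.*

*Proof.* Suppress $\boldsymbol p$, and let $r_k=w_k(1-\theta_k(\boldsymbol a))$ be the weight of channel $k$ left uncaptured at the end. Adding $s$ to $k$ gains $p_{s,k}$ times the currently uncaptured weight, which is at least $r_k$. Each $s$ with $b_s\ne null$ could have been placed on $b_s$, so it gained at least $p_{s,b_s}r_{b_s}$. Summing over these sniffers gives $\sum_s p_{s,b_s}r_{b_s}\le u(\boldsymbol a)$. Since $\theta_k(\boldsymbol b)\le\min\{1,\sum_{s:b_s=k}p_{s,k}\}$,

$$u(\boldsymbol b)=\sum_k(w_k-r_k)\theta_k(\boldsymbol b)+\sum_kr_k\theta_k(\boldsymbol b)\le u(\boldsymbol a)+\sum_sp_{s,b_s}r_{b_s}\le2u(\boldsymbol a).\qquad\square$$

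**Lemma 2.** *For every assignment $\boldsymbol b$ and all arrays $\boldsymbol p,\boldsymbol q$ with entries in $[0,1]$,*

$$|u(\boldsymbol b;\boldsymbol p)-u(\boldsymbol b;\boldsymbol q)|\le w^{\max}\sum_s\max_{k\in\mathcal C_s}|p_{s,k}-q_{s,k}|,$$

*where an empty maximum equals 0.*

*Proof.* Change $\boldsymbol p$ into $\boldsymbol q$ one sniffer at a time. Sniffer $s$ enters (1) only through $p_{s,b_s}$, if at all, and (1) is affine in this entry with slope in $[0,w^{\max}]$. □

## V. Online Assignment under Uncertainty

The oracle plays an assignment $\boldsymbol a^{\mathrm{opt},t}$ that maximizes $u^t(\cdot\,;\boldsymbol\mu^t)$. When $\boldsymbol p^t=\boldsymbol\mu^t$, it therefore knows the non-outage probabilities exactly. For $\delta\in(0,1]$, the $\delta$-regret is

$$R^\delta(T)=\sum_{t=1}^T\big[\delta\,u^t(\boldsymbol a^{\mathrm{opt},t};\boldsymbol p^t)-u^t(\boldsymbol a^t;\boldsymbol p^t)\big].$$

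The case treated in [1] is $\delta=1/2$. Both assignments are $\mathcal F_t$-measurable, so Assumption 1 and the product form of (1) give

$$\mathbb E[R^\delta(T)]=\mathbb E\sum_{t=1}^T\big[\delta\,u^t(\boldsymbol a^{\mathrm{opt},t};\boldsymbol\mu^t)-u^t(\boldsymbol a^t;\boldsymbol\mu^t)\big].\tag{2}$$

### A. The OSA Algorithm

Partition $[0,1]$ into $\beta_T$ intervals of equal length. A *cell* is a pair consisting of an SBS and an interval, so there are $N\beta_T$ cells. For sniffer $s$ in slot $t$, channel $k$ lies in the cell formed by $\mathring n(k)$ and the interval containing $\phi_{s,k}^t$.

The counter $C_{s,c}^t$ is the number of slots before $t$ in which $s$ monitored a channel in cell $c$. For a channel $k$ in cell $c$, the estimate $\hat p_{s,k}^t$ is the average of the fractions that $s$ observed in those slots, or 0 if there are none. The channel is *under-explored* for $s$ if $C_{s,c}^t\le Q(t)$, where $Q$ is the control function.

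**Algorithm 2 (OSA [1]).** In each slot $t$:

1. Every sniffer that can reach an under-explored channel *explores*: it is assigned to one such channel at random.
2. The other sniffers are assigned by maximizing $u^t(\cdot\,;\hat{\boldsymbol p}^t)$, with the exploring sniffers treated as $null$.
3. The observed fractions update the counters and the estimates.

Step 2 is problem (10) of [1] when some sniffer explores, and problem (11) otherwise. We call it *$\delta$-approximate* if it always attains at least $\delta$ times the maximum. By Lemma 1, applied to the non-exploring sniffers, the greedy rule is $1/2$-approximate. An exact solver is $\delta$-approximate for every $\delta\le1$.

### B. Regret Analysis

**Assumption 2 (Hölder Condition).** *There are $L,\alpha>0$ such that $|\mu_{s,n}(\phi)-\mu_{s,n}(\phi')|\le L|\phi-\phi'|^\alpha$ for all $s,n,\phi,\phi'$.*

We use the parameters of [1], with natural logarithms.

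**Theorem 1 (Regret Upper Bound).** *Let $Q(t)=t^{\frac{2\alpha}{3\alpha+1}}\log t$, $\beta_T=\lceil T^{\frac1{3\alpha+1}}\rceil$ and $\gamma=\frac{2\alpha+1}{3\alpha+1}$. Suppose that Assumptions 1 and 2 hold and that Step 2 of OSA is $\delta$-approximate. Then, for every $T\ge1$,*

$$\mathbb E[R^\delta(T)]\le(1+\delta)\,S\,w^{\max}\big(6N(1+\log T)+L+3\big)\,T^\gamma.$$

*Proof.* The proof is in Appendix A. □

With $\delta=1/2$, the bound is $O(NSw^{\max}T^\gamma\log T)$, where the constant depends only on $L$. This implies Theorem 2 of [1].

## VI. Examples

The examples below use the parameters of Theorem 1. None of them is needed for its proof.

### A. Tightness for OSA

Let $T\ge2$, let all non-outage probabilities equal 1, and let Step 1 draw uniformly. Put $m=\lfloor Q(T/2)\rfloor$ and $J=\min\{\lfloor T/2\rfloor,N\beta_Tm\}$. Offer no channels until the last $J$ slots. In each of those slots, give each sniffer four channels of its own that lie in a common cell. One has weight $w^{\max}$ and three have weight 0. Use each cell at most $m$ times per sniffer.

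In these slots every counter is below $m\le Q(t)$, so every sniffer explores. It earns $w^{\max}/4$ per slot in expectation, against $w^{\max}$ for the oracle. Hence $\mathbb E[R^{1/2}(T)]=Sw^{\max}J/4$. For fixed $N,\alpha$ and large $T$, this has order $NSw^{\max}T^\gamma\log T$.

### B. Other Readings of the Original Statement

*1) The approximation factor.* Equation (7) of [1] prints $1/\delta$ in front of the optimum and then takes $\delta=1/2$. The surrounding text shows that one half of the optimum is intended. With the factor 2, one channel with unit weight and $p=1$ gives every policy regret at least $T$.

*2) The oracle.* Suppose that $\boldsymbol p^t$ is random given the contexts and that the oracle sees its realization in advance. Take one sniffer and three channels of unit weight, with independent Bernoulli$(1/3)$ non-outage probabilities. Per slot, a policy earns at most $1/3$ in expectation, while this oracle earns $19/27$. Every policy then has expected 1/2-regret at least $T/54$.

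*3) The under-explored channels.* Our definition is the one needed for the count in the appendix of [1]. Read literally, however, the definition following equation (9) of [1] also lets an exploring sniffer draw any channel that shares an interval with an under-explored channel of another SBS. The set of exploring sniffers is the same under both definitions.

Our proof covers this variant too. Suppose that the draw is uniform and that $|\mathcal C_s^t|\le K$. Each exploration then raises a counter that is at most $Q(T)$ with conditional probability at least $1/K$. So each sniffer explores at most $KN\beta_T(Q(T)+1)$ times in expectation. Nothing else in Appendix A changes, and Theorem 1 holds with $KN$ in place of $N$.

Some dependence on $K$ is unavoidable for this variant. Take one sniffer and $K=T^2$ channels with unit weights and equal contexts. One channel belongs to an SBS with $\mu\equiv1$, and the others belong to an SBS with $\mu\equiv0$. Until the good channel is drawn, the sniffer draws uniformly from all $K$ channels. It finds that channel within $T$ slots with probability at most $1/T$, so the expected 1/2-regret is at least $T/2-1$.

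## VII. Conclusion

Zeroing the estimates of exploring sniffers reduces the regret of OSA to a sum of single-sniffer estimation errors. Under Assumptions 1 and 2, this gives an elementary proof of the regret bound of [1] and lowers its dependence on the number of sniffers from quadratic to linear.

## Appendix A: Proof of Theorem 1

*From regret to estimation error.* Define

$$q_{s,k}^t=\begin{cases}0,&\text{if $s$ explores in slot $t$},\\ \hat p_{s,k}^t,&\text{otherwise},\end{cases}\qquad\quad e_s^t=\max_{k\in\mathcal C_s^t}|q_{s,k}^t-\mu_{s,k}^t|\le1.$$

In (1), a sniffer whose entries are all zero acts like a $null$ sniffer, wherever it is placed. Thus $u^t(\cdot\,;\boldsymbol q^t)$ is exactly the objective of Step 2. In every slot, therefore, $u^t(\boldsymbol a^t;\boldsymbol q^t)\ge\delta\,u^t(\boldsymbol a^{\mathrm{opt},t};\boldsymbol q^t)$. Apply Lemma 2 to both sides and substitute into (2):

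$$\mathbb E[R^\delta(T)]\le(1+\delta)\,w^{\max}\sum_s\mathbb E\sum_{t=1}^Te_s^t.\tag{3}$$

*The error in one slot.* Fix $s$ and $t$, and put $\epsilon=t^{\gamma-1}\le1$, so that $\epsilon^2Q(t)=\log t$. For a cell $c$, write $C_c=C_{s,c}^t$. Let $M_c$ be the sum of the noises $\xi^\tau=x_s^\tau-\mu_{s,a_s^\tau}^\tau$ over the $C_c$ slots $\tau<t$ in which $s$ monitored a channel in $c$.

Whether $\tau$ is such a slot is determined by $\mathcal F_\tau$. If it is, then $|\xi^\tau|\le1$ and $\mathbb E[\xi^\tau\mid\mathcal F_\tau]=0$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\big[\exp(\pm\epsilon\xi^\tau-\epsilon^2)\mid\mathcal F_\tau\big]\le(1+\epsilon^2)\exp(-\epsilon^2)\le1.$$

Conditioning successively on $\mathcal F_{t-1},\dots,\mathcal F_1$ gives $\mathbb E\exp(\pm\epsilon M_c-\epsilon^2C_c)\le1$ for each sign. Hence

$$W=\sum_c\exp\big(\epsilon|M_c|-\epsilon^2C_c\big)\quad\text{satisfies}\quad\mathbb E[W]\le2N\beta_T.\tag{4}$$

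We claim that, for every outcome,

$$e_s^t\le\mathbf 1\{s\text{ explores in slot }t\}+\frac Wt+2t^{\gamma-1}+L\beta_T^{-\alpha}.\tag{5}$$

As $e_s^t\le1$, we may assume that $s$ does not explore and that $W<t$. Let $k\in\mathcal C_s^t$ lie in cell $c$. Then $C_c>Q(t)\ge0$, and

$$\epsilon|M_c|-\epsilon^2C_c<\log t=\epsilon^2Q(t)<\epsilon^2C_c.$$

Thus $|M_c|/C_c<2\epsilon$. The number $\hat p_{s,k}^t-M_c/C_c$ is an average of values of $\mu_{s,\mathring n(k)}$ on the interval containing $\phi_{s,k}^t$. By Assumption 2, it is within $L\beta_T^{-\alpha}$ of $\mu_{s,k}^t$. This proves (5).

*Summing over slots.* Each exploration by $s$ raises one of its $N\beta_T$ counters from a value at most $Q(T)$. So $s$ explores at most $N\beta_T(Q(T)+1)$ times. Take expectations in (5), use (4), and sum over $t$:

$$\mathbb E\sum_{t=1}^Te_s^t\le N\beta_T\big(Q(T)+1\big)+2N\beta_T(1+\log T)+\frac{2T^\gamma}{\gamma}+LT\beta_T^{-\alpha}.$$

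The parameters satisfy $\beta_TQ(T)\le2T^\gamma\log T$, $\ \beta_T\le2T^\gamma$, $\ \gamma>2/3$ and $T\beta_T^{-\alpha}\le T^\gamma$. The right side is therefore at most $\big(6N(1+\log T)+L+3\big)T^\gamma$, and (3) completes the proof. □

## References

[1] L. Chen, Z. Lu, P. Zhou, and J. Xu, "Learning optimal sniffer channel assignment for small cell cognitive radio networks," in *IEEE INFOCOM*, 2020.

[2] L. Chen and J. Xu, "Task replication for vehicular cloud: Contextual combinatorial bandit with delayed feedback," in *IEEE INFOCOM*, 2019, pp. 748–756. arXiv:1812.04575.

[3] L. Chen, J. Xu, and Z. Lu, "Contextual combinatorial multi-armed bandits with volatile arms and submodular reward," in *Advances in Neural Information Processing Systems*, 2018, pp. 3247–3256.

[4] S. Müller, O. Atan, M. van der Schaar, and A. Klein, "Context-aware proactive content caching with service differentiation in wireless networks," *IEEE Transactions on Wireless Communications*, 2017. arXiv:1606.04236.

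[5] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," in *International Conference on Machine Learning*, 2013.

[6] G. Nie, Y. Y. Nadew, Y. Zhu, V. Aggarwal, and C. J. Quinn, "A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback," arXiv:2301.13326, 2023.

[7] A. Slivkins, "Introduction to multi-armed bandits," *Foundations and Trends in Machine Learning*, vol. 12, 2019.

[8] A. Nika, S. Elahi, and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," in *AISTATS*, PMLR vol. 108, 2020, pp. 1486–1496.

[9] C. J. Quinn and V. Aggarwal, "Approximation regret for combinatorial bandits via feasible linearizations," arXiv:2612.26992, 2026.

[10] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, vol. 8, pp. 73–87, 1978.

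[11] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, no. 1, pp. 100–118, 1975.

[12] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probability Surveys*, vol. 17, pp. 257–317, 2020.
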